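# A NORMAL LIMIT LAW FOR THE MAXIMAL DEVIATION OF SEQUENTIAL DENSITY ESTIMATORS WITH WINDOW WIDTHS NEAR 1/n

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** The maximal deviation of a sequential density estimator over a finite interval is studied. The kernel is non-negative, compactly supported and of bounded variation, and $nh_n$ is non-decreasing and $O((\log\log n)^b)$ with $b<1$. If the density is Lipschitz and has a single interior maximum, of order $\kappa$, the limit law is normal rather than double exponential. The fluctuation is determined by the first $(\log n)^{1/\kappa}$ observations. The class considered contains uniformly consistent estimators.

## 1. Introduction

Density estimators which can be updated as each observation arrives were studied by Yamato (1972) and Deheuvels (1974). Prakasa Rao (1979) extended Deheuvels' estimator $f_n$ to delta-sequences. He allowed any window widths $h_n\downarrow0$ with $\gamma_n=h_1+\dots+h_n\to\infty$, including $h_n=1/n$, and examined to first order the supremum of a Gaussian process with the covariance structure of $f_n$. For later results on recursive estimators, see Wegman and Davies (1979) and Mokkadem, Pelletier and Thiam (2006).

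For kernel estimators based on a fixed sample, the classical limit law of the maximal deviation is double exponential (Bickel and Rosenblatt, 1973; Giné, Koltchinskii and Sakhanenko, 2004). Such estimators treat all observations alike. In a sequential estimator the early observations keep their wide windows for ever. Each of them can move the estimate on a whole neighbourhood of the mode, which is where the largest errors occur. Can these few observations be seen in the limit law?

We show that they can determine it. Let $h_n$ and the kernel be as in the Summary. Suppose that the Lipschitz density $f$ attains its maximum on an interval $I$ only at an interior point $x_1$, and that $f(x_1)-f(x)\asymp|x-x_1|^\kappa$ near $x_1$. Put $N=[(\log n)^{1/\kappa}]$. Then there are constants $a_n$ such that
$$\gamma_n\sup_{x\in I}|f_n(x)-f(x)|=a_n+\gamma_N\{f_N(x_1)-f(x_1)\}+o_p(\gamma_N^{1/2}).$$
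The random term is the error at a single point after only $N$ observations, and it is asymptotically normal. With $q$ maxima of equal height and order, the limit is the largest of $q$ independent normal variables. We also locate the largest error.

Two other lines of work are close to this one. For a rectangular kernel and $h_n=\tau/n$, $\gamma_nf_n(x)$ is a covering number in Dvoretzky's problem. Its first order behaviour for uniformly placed intervals was found by Fan (2002) and Barral and Fan (2005). For logarithmically correlated Gaussian fields whose variance is constant to leading order, the maximum has a randomly shifted double exponential limit (Madaule, 2015; Ding, Roy and Zeitouni, 2017). Our field is not Gaussian, and its variance depends on both position and scale.

The method of moments below a barrier goes back to Bramson (1978); for scale dependent variances see Fang and Zeitouni (2012). The idea that the coarse part of a field adds a Gaussian term to its maximum over a short interval appears in work on the zeta function (Arguin, Ouimet and Radziwiłł, 2021; Arguin and Hamdan, 2024). Here the interval is fixed, and the shape of the density selects the short interval.

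Section 2 gives the assumptions and some moment estimates. A random walk related to the estimator is studied in Section 3. The limit theorems are obtained in Section 4.

## 2. The estimator and its exponential moments

Let $X_1,X_2,\dots$ be independent with density $f$, let $\delta_h(x)=h^{-1}K(x/h)$, and let $I$ be a finite closed interval. Put
$$Z_i(x)=h_i\delta_{h_i}(x-X_i),\qquad f_n(x)=\frac1{\gamma_n}\sum_{i=1}^nZ_i(x),\qquad D_n=\sup_{x\in I}|f_n(x)-f(x)|.$$
The following conditions are assumed throughout.

(A) $K$ is a probability density of bounded variation, and $K(u)=0$ for $|u|\ge1$.

(B) $h_n>0$ is non-increasing, $nh_n$ is non-decreasing, and $nh_n=O((\log\log n)^b)$ for some $0\le b<1$.

(C) $f$ is Lipschitz of order $\lambda\in(0,1]$ on $R$. Its maximum $M$ over $I$ is attained exactly at $q$ interior points $x_1,\dots,x_q$. For some $\kappa>0$, $M-f(x)\asymp|x-x_j|^\kappa$ near each $x_j$.

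By (A), $\{\delta_h\}$ is a delta-family of positive type one. By (B), $h_i\ge h_1/i$ and $\sum h_i^{1+\lambda}<\infty$. Write
$$t=\log n,\quad L=\log t,\quad \Lambda=\log L,\quad N=[t^{1/\kappa}],\quad m=[t^{1/\kappa}e^{\Lambda^2}],\quad \Gamma_k=\gamma_k-\gamma_m .$$
Note that $e^{\Lambda^2}=t^{o(1)}$, and that $e^{\Lambda^2}$ eventually exceeds every power of $L$. The letters $c,C$ denote positive constants which may change from line to line. Inequalities are asserted for large $n$, and "with high probability" means with probability tending to one.

For a closed interval $J\subset I$, possibly a single point, let
$$Z_i(J)=\sup_JZ_i,\qquad Z_i^-(J)=\inf_JZ_i,\qquad f_J=\min_Jf .$$
If $G$ is the variation function of $K$ and $J=[a,a']$, then $Z_i(J)-Z_i^-(J)\le G((a'-X_i)/h_i)-G((a-X_i)/h_i)$. Since $f$ is bounded, integration gives
$$E[Z_i(J)-Z_i^-(J)]\le C|J|. \tag{2.1}$$
Hence, if $F$ is Lipschitz on $[0,\sup K]$ and $F(0)=0$,
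$$EF(Z_i(J))=h_if_J\int F(K(u))\,du+O(h_i^{1+\lambda}+|J|), \tag{2.2}$$
and the same holds for $Z_i^-(J)$. If $|J|\le2/k$, these errors have a bounded sum over $i\le k$.

Define
$$\psi(\theta)=\int(e^{\theta K}-1-\theta K)\,du,\qquad \chi(\theta)=\theta\psi'(\theta)-\psi(\theta).$$
By (2.2), for $|J|\le2/k$, $0\le k'\le k$ and bounded $\theta>0$,
$$\log E\exp\Big\{\theta\sum_{k'<i\le k}(Z_i(J)-h_if_J)\Big\}=\psi(\theta)f_J(\gamma_k-\gamma_{k'})+O(1). \tag{2.3}$$

The function $\chi$ increases from $0$ to $\infty$ on $(0,\infty)$. From now on $\theta=\theta_n$ is the positive root of
$$M\Gamma_n\,\chi(\theta)=\log(n/m), \tag{2.4}$$
and $\psi,\psi',\psi'',\chi$ are evaluated at this root. Condition (B) gives $\Gamma_n\ge c\,mh_mt$, $\gamma_m\le Cmh_mL$ and $\gamma_n\le CL^bt$. It follows that
$$\theta\le C,\qquad \theta^2\asymp t/\gamma_n\ge cL^{-b},\qquad \theta^2\gamma_m\le CL, \tag{2.5}$$
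and that $\psi$, $\theta\psi'$, $\theta^2\psi''$ and $\chi$ are all of exact order $\theta^2$.

## 3. A random walk related to the estimator

For $m\le k\le n$ let
$$\xi_k(J)=\theta\sum_{m<i\le k}(Z_i(J)-h_if_J)-M\psi\Gamma_k-\log(k/m),\qquad \epsilon_J=1+t(M-f_J).$$
The variable $\xi_k(J)$ increases with $J$. We write $\xi_k(x)$ when $J=\{x\}$. By (2.3), for $|J|\le2/k$ and $m\le k'\le k$,
$$E\exp\{\xi_k(J)-\xi_{k'}(J)\}\le Ck'/k. \tag{3.1}$$
If $\epsilon_J$ is bounded, the left side is also at least $ck'/k$.

For $|J|\le1/n$, let $Q_J$ be the probability measure whose density with respect to $P$ is proportional to $e^{\xi_n(J)}$. The $X_i$ remain independent under $Q_J$. Apply (2.2) to $e^{\theta z}-1$, $ze^{\theta z}$ and $z^2e^{\theta z}$. This shows that, under $Q_J$,
$$E\,\xi_k(J)=-g_k+O(\epsilon_J),\qquad \operatorname{var}\xi_k(J)=v_k+O(\epsilon_J), \tag{3.2}$$
where
$$g_k=\log(k/m)-M\chi\Gamma_k,\qquad v_k=M\theta^2\psi''\Gamma_k .$$

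Put $V=v_n$, so that $V\asymp t$. Let $g$ be the piecewise linear function on $[0,V]$ with $g(v_k)=g_k$. The ratio
$$\frac{\log(k/(k-1))}{h_k}=\frac{k\log(k/(k-1))}{kh_k}$$
is non-increasing, so $g$ is concave. By (2.4), $g(0)=g(V)=0$, and hence $g\ge0$. The differences $v_k-v_{k-1}$ and $g_k-g_{k-1}$ tend to zero uniformly in $k$.

Let $B^0$ be a Brownian bridge of length $V$, and define
$$p(a)=P\{B^0(v)\le g(v)+a\text{ for all }v\},\qquad \pi_n=p(1)/\sqrt V .$$
Since $p(1)\ge1-e^{-2/V}$,
$$ct^{-3/2}\le\pi_n\le Ct^{-1/2}. \tag{3.3}$$
Let $\varphi_s$ be the $N(0,s)$ density. By reflection, the density at $z<d$ of a Brownian motion at time $s$, on the event that it has stayed below $d>0$, is
$$\varphi_s(z)\{1-e^{-2d(d-z)/s}\}. \tag{3.4}$$

**Lemma 3.1 :** (i) *For $0\le s<V/2$ and $a>0$, a Brownian bridge of length $V-2s$ stays below $g(s+\cdot)+a$ with probability at least $p(a)$.*

(ii) *For $1\le a\le\sqrt V/2$, $p(a)\le Ca^2p(1)$.*

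*Proof :* Put $\alpha=1-2s/V$. Concavity and non-negativity give $g(V/2)\ge g(v)/2$. Therefore
$$g(s+\alpha v)\ge\alpha g(v)+(1-\alpha)g(V/2)\ge\tfrac12(1+\alpha)g(v)\ge\sqrt\alpha\,g(v).$$
Since $\sqrt\alpha\,B^0(\cdot/\alpha)$ is a bridge of length $V-2s$, (i) follows.

For (ii) take $s=a^2$. Require $B^0$ to stay below $1$ on $[0,s]$ and on $[V-s,V]$, and require its values $z,z'$ at the times $s,V-s$ to lie in $[-2a,-a]$. The integral of (3.4), with $d=1$, over $[-2a,-a]$ is at least $c/a$. Also $\varphi_{V-2s}(z-z')\ge c\varphi_V(0)$. These requirements thus have probability at least $c/a^2$. Given them, the middle part stays below $g$ with probability at least $p(a)$, by (i). ∎

We use the following theorem of Sakhanenko (1984); see also Zaitsev (2013). Let $\zeta_i$ be finitely many independent centred variables with $\mu E|\zeta_i|^3e^{\mu|\zeta_i|}\le E\zeta_i^2$ for some $\mu>0$. They can be constructed together with independent centred normal variables $\eta_i$ of the same variances so that
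$$E\exp\Big\{c\mu\max_k\Big|\sum_{i\le k}(\zeta_i-\eta_i)\Big|\Big\}\le1+\mu\Big(\sum E\zeta_i^2\Big)^{1/2},$$
where $c$ is an absolute constant.

Define $\Xi(v)=\xi_k(J)+g_k$ for $v_k\le v<v_{k+1}$, and $\Xi(V)=\xi_n(J)$. This process has independent increments under $Q_J$.

**Lemma 3.2 :** *Let $|J|\le1/n$, $0\le v'<v''\le V$ and $u\ge2+v''-v'$. The process $\Xi$ under $Q_J$ can be coupled with a standard Brownian motion $B$ so that, with probability at least $1-u^{-10}$,*
$$\sup_{v'\le v\le v''}|\Xi(v)-\Xi(v')-B(v-v')|\le C(\epsilon_J+\log u).$$
*Moreover, if $\epsilon_J=O(L)$, then*
$$Q_J\{\max_k\xi_k(J)\le L^7,\ \xi_n(J)\ge-L^7\}\le L^C\pi_n. \tag{3.5}$$

*Proof :* The centred summands are uniformly bounded, so Sakhanenko's theorem applies with a fixed $\mu$. Write the normal partial sums as values of $B$. By (3.2), centring changes $\Xi(v)-\Xi(v')$ by $O(\epsilon_J)$, and the corresponding time for $B$ is $v-v'+O(\epsilon_J)$. Cover the time range by $O(u)$ intervals of length $C\epsilon_J$. The normal tail bound shows that the change of time alters $B$ by at most $C(\epsilon_J\log u)^{1/2}$, except with probability $u^{-10}/2$. This proves the first assertion.

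Apply it on $[0,V]$ with $u=t^2$. Outside a set of probability $t^{-20}$, the event in (3.5) implies $B\le g+2L^7$ and $|B(V)|\le2L^7$. Conditioning on $B(V)$ bounds the probability of this by $CL^7V^{-1/2}p(4L^7)$. Now use Lemma 3.1(ii) and (3.3). ∎

Fix $C_0\ge1$, and put $r=C_0(L/t)^{1/\kappa}$ and $U_j=[x_j-r,x_j+r]$.

**Theorem 3.3 :** *Let $U\subset U_j$ be a closed interval with $|U|\ge1/n$, and let $y\ge-L^2$. Then, uniformly in $U$ and $y$,*
$$P\{\sup_{x\in U}\xi_n(x)>y\}\le|U|\,mL^C\pi_ne^{-y}+o(1).$$

*Proof :* Let $k$ run through $n$ and the numbers $2m,4m,\dots$ below $n$. There are $O(t)$ such values. For each of them, cover $U_j$ by the $O(rk)$ non-empty intervals $J'=[l/k,(l+2)/k]\cap U_j$, $l$ an integer. By (3.1), the probability that $\xi_k(J')>2L$ for some $k$ and $J'$ is at most $Ct\cdot rm\cdot t^{-2}=o(1)$.

Suppose that this does not happen. Let $J\subset U_j$ with $|J|\le1/n$, and let $m<k'\le n$. Choose one of the above $k$ in $[k',2k']$, and a corresponding $J'\supset J$. Since $Z_i\ge0$ and $\gamma_k-\gamma_{k'}\le CL$,
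$$\xi_{k'}(J)\le\xi_k(J')+CL\le L^7 .$$

Now divide $U$ into at most $2n|U|$ intervals $J$ of length at most $1/n$. By (C), $\epsilon_J=O(L)$. A change of measure, (3.1) and (3.5) give
$$P\{\xi_n(J)>y,\ \max_k\xi_k(J)\le L^7\}\le C\frac mn\,e^{-y}L^C\pi_n .$$
Summing over $J$ proves the theorem. ∎

**Theorem 3.4 :** *There is a constant $C_1$ such that, with high probability, $\xi_n(x)\ge\log\pi_n-C_1\Lambda$ for some $x$ with $|x-x_j|\le t^{-1/\kappa}$.*

*Proof :* Let $W$ be the set of multiples of $1/n$ within $t^{-1/\kappa}$ of $x_j$. It has at least $nt^{-1/\kappa}$ points, and $\epsilon_{\{x\}}$ is bounded on it. Put $y=\log\pi_n$, $s=L^4$ and
$$H(x)=\sum_{m<i\le n}h_i\,1\{Z_i(x)>0\}.$$
For $x\in W$, let $A_x$ be the event that $H(x)\le1/L$, that $\xi_n(x)\ge y-C_1\Lambda$, and that for all $k$
$$\xi_k(x)\le\begin{cases}C_1\Lambda&\text{if }v_k\le s,\\ -4L&\text{if }s<v_k\le V-s,\\ y+C_1\Lambda&\text{if }v_k>V-s.\end{cases} \tag{3.6}$$
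Let $T$ be the number of these events which occur. We estimate the first two moments of $T$.

*First moment.* We work under $Q_x$, take $C_1$ large, and use Lemma 3.2 on three successive intervals.

On $[0,s]$ take $u=s+2$. By (3.4), a Brownian motion stays below $1$ and ends in $[-3L^2,-2L^2]$ with probability at least $cL^{-2}$. Hence, with probability at least $cL^{-2}$, we have $\Xi\le C_1\Lambda$ on $[0,s]$ and $\Xi(s)\in[-4L^2,-L^2]$.

On $[s,V-s]$ take $u=t^2$. By Lemma 3.1(i), a Brownian motion run for time $V-2s$ stays below $g(s+\cdot)+2$ and ends in $[-1,1]$ with probability at least $c\pi_n$. Hence, with probability at least $c\pi_n$,
$$\Xi(v)-\Xi(s)\le g(v)+CL\ \text{ on }[s,V-s],\qquad |\Xi(V-s)-\Xi(s)|\le CL .$$
These two events give the first two lines of (3.6). They also place $d=y-\Xi(V-s)$ in $[L^2/4,5L^2]$.

On $[V-s,V]$ condition on $d$ and take $u=s+2$. By (3.4), a Brownian motion run for time $s$ stays below $d+1$ and ends in $[d-1,d]$ with probability at least $cL^{-4}$. Since $g\ge0$, the remaining conditions on $\xi$ hold with conditional probability at least $cL^{-4}$.

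Finally, $Q_x\{Z_i(x)>0\}\le Ch_i$. Under $Q_x$ we therefore have
$$Ee^{H(x)/h_m}\le\exp\Big(C\sum_{m<i\le n}h_i^2/h_m\Big)\le e^{CL^2}.$$
Since $1/h_m\ge cm/L$, it follows that $Q_x\{H(x)>1/L\}=o(t^{-10})$.

Thus $Q_x(A_x)\ge cL^{-6}\pi_n$. On $A_x$ we have $\xi_n(x)\le y+C_1\Lambda$, so the lower bound in (3.1) gives $P(A_x)\ge L^{-C}m/n$. Consequently
$$ET\ge L^{-C}e^{\Lambda^2}. \tag{3.7}$$

*Second moment.* For $x,x'\in W$, let $k=k(x,x')$ be the largest index in $(m,n]$ with $2h_k\ge|x-x'|$, and let $k=m$ if there is none. For $k<i\le n$, at most one of $Z_i(x),Z_i(x')$ is positive.

Let $p_i,p_i'\le Ch_i$ be the probabilities that these two variables are positive. Their joint law has a density with respect to the product of the marginal laws. This density is

- at most $1$ when both variables vanish;
- $(1-p_i')^{-1}$ when only the first is positive;
- $(1-p_i)^{-1}$ when only the second is positive;
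- zero when both are positive.

Let $A'$ be an event determined by $Z_i(x')$, $k<i\le n$, with $A_{x'}\subset A'$. Multiply the densities over $i$, and use $H(x),H(x')\le1/L$ on $A_x\cap A_{x'}$. We obtain
$$P(A_x\cap A_{x'})\le(1+C/L)\,P(A_x)P(A'). \tag{3.8}$$
If $k=m$ we take $A'=A_{x'}$. These pairs contribute at most $(1+C/L)(ET)^2$ to $ET^2$.

Now fix $x$ and suppose $k>m$. For an integer $R>m$, at most $4nh_R+1\le CLn/R$ points $x'$ have $k(x,x')\in[R,2R)$. So
$$\sum_{x':\,R\le k(x,x')<2R}\frac{k(x,x')}n\le CL. \tag{3.9}$$
By (2.5) and $h_i\ge h_1/i$,
$$\Gamma_k+\log(k/m)\le CL^5\ \text{ if }v_k\le s,\qquad \log(n/k)\le CL^5\ \text{ if }v_k>V-s. \tag{3.10}$$
In the following three cases, $\xi$ is evaluated at $x'$.

(a) Let $v_k\le s$. Since $Z_i\ge0$, (3.10) gives $\xi_i\ge-CL^5$ for all $m\le i\le k$. We may therefore take
$$A'=\{\xi_n-\xi_k\ge y-2C_1\Lambda,\ \max_{i\ge k}(\xi_i-\xi_k)\le L^6\}.$$
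Under $Q_{x'}$, the event $\{\max_{i\le k}|\xi_i|\le L^6\}$ is independent of $A'$. It has probability at least $1/2$, by (3.2) and Kolmogorov's inequality. Its intersection with $A'$ lies in the event of (3.5). Hence $Q_{x'}(A')\le L^C\pi_n$. A change of measure and (3.1) give $P(A')\le L^Ck/n$.

(b) Let $s<v_k\le V-s$. By (3.3) and (3.6) we may take $A'=\{\xi_n-\xi_k\ge2L\}$. Then (3.1) gives $P(A')\le Ct^{-2}k/n$.

(c) Let $v_k>V-s$. Take $A'=\{\xi_n-\xi_k\ge-2C_1\Lambda\}$. Then (3.1) gives $P(A')\le L^Ck/n$. This case includes $x'=x$.

By (3.10), cases (a) and (c) involve $O(L^5)$ ranges $[R,2R)$. Case (b) involves $O(t)$ ranges. Combining (3.8) and (3.9),
$$ET^2\le(1+C/L)(ET)^2+L^C\,ET .$$
In view of (3.7), $P(T>0)\ge(ET)^2/ET^2\to1$. ∎

Take $U=U_j$ and $y=\log\pi_n+2\Lambda^2$ in Theorem 3.3. Together with Theorem 3.4 this yields
$$\sup_{x\in U_j}\xi_n(x)=\log\pi_n+O_p(\Lambda^2). \tag{3.11}$$

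## 4. Limiting distribution of the maximal deviation

Define
$$a_n=M\psi'(\theta)\Gamma_n+\theta^{-1}\log\pi_n,\qquad Y_j=\gamma_N\{f_N(x_j)-M\},\qquad \sigma^2=M\int K^2(u)\,du .$$

**Theorem 4.1 :** *Under* (A), (B) *and* (C),
$$\gamma_nD_n=a_n+\max_{j\le q}Y_j+O_p\big\{(\gamma_n/\log n)^{1/2}(\log\log\log n)^3\big\}. \tag{4.1}$$
*The remainder is $o_p(\gamma_N^{1/2})$. For every real $z$,*
$$P\Big\{\frac{\gamma_nD_n-a_n}{\sigma\sqrt{\gamma_N}}\le z\Big\}\to\Phi(z)^q, \tag{4.2}$$
*where $\Phi$ is the standard normal distribution function. In particular, $D_n$ is asymptotically normal when $q=1$.*

*Proof :* By (2.2), $EY_j=O(1)$ and $\operatorname{var}Y_j=\sigma^2\gamma_N+O(1)$. For $j\ne j'$ we have $Z_i(x_j)Z_i(x_{j'})=0$ for large $i$, so the covariances are bounded. The summands are bounded and $\gamma_N\ge cL$. By Lindeberg's theorem, the variables $Y_j/(\sigma\sqrt{\gamma_N})$ converge jointly to independent standard normal variables. The remainder in (4.1) is $O_p(L^{b/2}\Lambda^3)$, which is $o_p(\gamma_N^{1/2})$ because $b<1$. It is therefore enough to prove (4.1).

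We first consider the early observations. Put $m_0=[1/r]$, so that $m_0\le N\le m$. By (2.1),
$$E\sup_{x\in U_j}\Big|\sum_{i\le m_0}(Z_i(x)-Z_i(x_j))\Big|\le Cm_0r\le C .$$
By (B), $\gamma_m-\gamma_{m_0}\le mh_m\log(m/m_0)\le C\Lambda^3$. Cover $U_j$ by $O(rm)=e^{O(\Lambda^2)}$ intervals of length at most $1/m$, and apply (2.3) with $1$ in place of $\theta$. Markov's inequality gives
$$\sup_{x\in U_j}\sum_{m_0<i\le m}Z_i(x)=O_p(\Lambda^3).$$
Also $\gamma_m(M-f)\to0$ uniformly on $U_j$. Since $Z_i\ge0$, these facts show that
$$\sup_{x\in U_j}\big|\gamma_m\{f_m(x)-f(x)\}-Y_j\big|=O_p(\Lambda^3). \tag{4.3}$$

By the definition of $\xi_n$ and (2.4),
$$\theta\gamma_n\{f_n(x)-f(x)\}=\theta\gamma_m\{f_m(x)-f(x)\}+\xi_n(x)+M\theta\psi'\Gamma_n. \tag{4.4}$$
Relations (3.11), (4.3) and (4.4) give
$$\theta\gamma_n\sup_{U_j}(f_n-f)=\theta a_n+\theta Y_j+O_p(\Lambda^3). \tag{4.5}$$

Put $\omega=M\psi\Gamma_n+t-(\kappa^{-1}+4)L$. By (2.5), $\theta Y_j=O_p(\sqrt L)$. By (2.4) and (3.3), the right side of (4.5) exceeds $\omega+L$ with high probability. We show that all other deviations, multiplied by $\theta\gamma_n$, are at most $\omega$ with high probability.

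Outside the $U_j$, condition (C) gives $M-f\ge cC_0^\kappa L/t$. Cover this part of $I$ by $O(n)$ intervals of length at most $1/n$ lying in its closure. By (2.3) and (2.5),
$$P\Big\{\theta\gamma_n\sup_{I\setminus\cup U_j}(f_n-f)>\omega\Big\}\le C\exp\{(C-cC_0^\kappa)L\}.$$
The constants $c,C$ here do not depend on $C_0$. We fix $C_0$ so large that the bound tends to zero.

For negative deviations use $e^{-z}\le1-z+z^2/2$ for $z\ge0$. For $|J|\le1/n$, (2.2) gives
$$\log E\exp\Big\{\theta\sum_{i\le n}\big(h_i\max_Jf-Z_i^-(J)\big)\Big\}\le\tfrac12\theta^2\sigma^2\gamma_n+O(1).$$
Since $M\psi\ge\frac12\theta^2\sigma^2+c\theta^3$, (2.5) bounds the right side by $M\psi\Gamma_n+CL-c\theta t$. Summing over $O(n)$ intervals,
$$P\{\theta\gamma_n\sup_I(f-f_n)>\omega\}\le C\exp(CL-c\theta t)\to0 .$$

Thus $D_n=\max_j\sup_{U_j}(f_n-f)$ with high probability. Now (4.1) follows from (4.5) and (2.5). ∎

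**Theorem 4.2 :** *Assume* (A), (B) *and* (C). *Let $\hat x_n$ be a random point of $I$ with $|f_n(\hat x_n)-f(\hat x_n)|\ge D_n-1/\gamma_n$. Let $j_n$ be an index maximizing $f_N(x_j)$. Then*
$$\frac{\log|\hat x_n-x_{j_n}|}{\log\log n}\xrightarrow{p}-\frac1\kappa ,$$
*and $P(j_n=j)\to1/q$ for each $j$.*

*Proof :* The joint limit of the normalized $Y_j$ is continuous and exchangeable, which gives the last assertion. It also shows that, when $q>1$, the gap between the two largest $\theta Y_j$ is of order $\theta\sqrt{\gamma_N}\ge cL^{(1-b)/2}$. This dominates the error in (4.5). The preceding proof therefore places $\hat x_n$ in $U_{j_n}$, with $f_n(\hat x_n)>f(\hat x_n)$, with high probability.

Fix $\varepsilon>0$. Apply Theorem 3.3 to $U=\{x:|x-x_j|\le t^{-1/\kappa-\varepsilon}\}$ with $y=\log\pi_n-\varepsilon L/2$. The bound is $t^{-\varepsilon/2+o(1)}+o(1)$. By (4.3)–(4.5), $\hat x_n\notin U$ with high probability. Hence $t^{-1/\kappa-\varepsilon}\le|\hat x_n-x_{j_n}|\le r$ with high probability. ∎

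Thus the first $N$ observations also tell us near which mode the largest error will occur. Modes of equal height and order are equally likely in the limit, whatever their curvatures.

**Corollary 4.3 :** *Assume* (A) *and* (C), *and let $\tau>0$.*

(i) *Let $h_n=\tau/n$. Define $\theta_0>0$ by $\tau M\chi(\theta_0)=1$, and put $w=\tau M\psi'(\theta_0)$. Then*
$$P\left\{\frac{\gamma_nD_n-w\log n+\big(\frac w\kappa+\frac3{2\theta_0}\big)\log\log n}{\sigma(\tau\kappa^{-1}\log\log n)^{1/2}}\le z\right\}\to\Phi(z)^q .$$

(ii) *Let $h_n=\tau n^{-1}(\log\log(n+16))^b$ with $0<b<1$. Then* (4.1) *and* (4.2) *hold with $a_n$ replaced by $M\psi'(\theta)\Gamma_n-(2\theta)^{-1}\log\log n$.*

*Proof :* In case (i), $\Gamma_k=\tau\log(k/m)+O(1/m)$. Hence $\theta=\theta_0+O(1/(mt))$ and $\max g=O(1/m)$. It follows that $p(1)\asymp1/t$ and
$$a_n=w(t-L/\kappa)-\frac{3L}{2\theta_0}+O(\Lambda^2).$$
Also $\gamma_N\sim\tau L/\kappa$.

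In case (ii), $\gamma_n=\tau tL^b\{1-b/L+O(L^{-2})\}$. For $k=[\sqrt n]$ this gives
$$g_k=\frac t2-\frac{t\gamma_k}{\gamma_n}+O(L)\ge\frac{ct}L .$$
By concavity, $g(v)\ge(c/L)\min(v,V-v)$. A bridge crosses the line $a+\varepsilon v$ with probability at most $e^{-2a\varepsilon}$, so $p(L^2)\to1$. Lemma 3.1(ii) now gives $\log\pi_n=-L/2+O(\Lambda)$. ∎

*Remark 1 :* If $nh_n\to\infty$, then $\theta\to0$, and (2.4) and (4.1) give
$$D_n\big/(2\sigma^2\log n/\gamma_n)^{1/2}\xrightarrow{p}1 .$$
In particular $D_n\to0$ in probability. The normal limit therefore occurs for uniformly consistent estimators, such as those in Corollary 4.3(ii).

*Remark 2 :* Theorem 3.4 of Prakasa Rao (1979) normalizes the supremum of the associated Gaussian process $\rho_n$ by $\{\log(\gamma_n/\sum_{i\le n}h_i^2)\}^{1/2}$. Under (B) this is asymptotic to $(\log\log n)^{1/2}$, which is too small. Indeed, take $c\sqrt n$ points near $x_1$ at spacing $n^{-1/2}$. The observations with $i>n^{2/3}$ give $E[\rho_n(x)-\rho_n(x')]^2\ge c$ for any two of them, and the variances are bounded. Sudakov's inequality and Gaussian concentration then give $\sup\rho_n\ge c(\log n)^{1/2}$ with high probability. We have not used that theorem.

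*Remark 3 :* For widths of the form in Corollary 4.3(ii) with $b\ge1$, the normal term in (4.1) would no longer dominate our remainder. We do not determine the limit law in that range.

*Example :* Let $K$ be the indicator of $(0,1)$, let $h_n=1/(Mn)$, and let $f$ satisfy (C) with $q=1$ and $\kappa=2$. Then $\gamma_nf_n(x)$ is the number of the intervals $(X_i,X_i+h_i)$, $i\le n$, which cover $x$. Here $\chi(\theta)=(\theta-1)e^\theta+1$, so $\theta_0=1$ and $w=e-1$. Corollary 4.3 gives
$$\frac{\gamma_nD_n-(e-1)\log n+\frac{e+2}2\log\log n}{(\frac12\log\log n)^{1/2}}\xrightarrow{\mathcal L}N(0,1).$$
The numerator differs by $o_p((\log\log n)^{1/2})$ from the centred number of the first $[\sqrt{\log n}]$ intervals which cover the mode.
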